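# Data-driven robust Markov decision processes on Borel spaces: value convergence via a single contraction estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted Markov decision processes in which the unknown disturbance distribution is replaced by a ball around its empirical estimate. Ramani proved that, as the sample grows and the ball shrinks, both the robust optimal value and the true cost of a robust optimal policy converge almost surely to the true optimal value. We give a short proof under the same hypotheses. We measure the limiting error along all convergent sequences of states by one number, and show that a Bellman step shrinks this number by the discount factor. Both limits follow together, without value iteration and without first proving continuity of any value function. We also give short proofs of Ramani's finite-sample guarantee and convergence rate, with the same constants.

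## 1 Introduction

Consider a Markov decision process (MDP) with dynamics $x_{t+1}=F(x_t,a_t,w_t)$. The states lie in $\mathbb X$, the actions satisfy $a_t\in A(x_t)\subseteq\mathbb A$, and the disturbances $w_t\in\mathbb W$ are independent with common law $\mu$. Given a cost $c$ and a discount factor $\alpha\in(0,1)$, put
$$
J(\pi,x)=\mathbb E^\pi\Big[\sum_{t\ge1}\alpha^{t-1}c(x_t,a_t,w_t)\,\Big|\,x_1=x\Big],\qquad J^*(x)=\inf_\pi J(\pi,x).
$$
The infimum runs over history-dependent randomized policies. We write $\Pi$ for the deterministic stationary policies.

When $\mu$ is known only through samples, one may plan against an adversary who chooses the disturbance law from a set of plausible candidates. This gives a robust MDP (RMDP). We ask how well its solution performs under $\mu$.

### 1.1 Contributions of this paper

Let $\hat\mu^N$ be the empirical law of the first $N$ terms of an independent sample from $\mu$. Let $d$ be a $[0,\infty]$-valued function of two probability laws, not necessarily a metric. The ambiguity set of radius $\epsilon\in[0,\infty)$ is
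$$
\mathcal P^N(\epsilon)=\{\nu\in\mathcal M(\mathbb W): d(\nu,\hat\mu^N)\le\epsilon\},
$$
where $\mathcal M(\mathbb W)$ denotes the Borel probability laws on $\mathbb W$. As in [15], these sets are assumed to be almost surely nonempty.

At each stage, the adversary sees the history and the current action and then selects a law in $\mathcal P^N(\epsilon)$, possibly at random. The *robust optimal value* $\tilde J^{N,\epsilon}(x)$ is the infimum over policies of the worst-case expected discounted cost from $x$. Throughout, $\hat\pi^N\in\Pi$ is any *robust optimal policy*, meaning one that attains this infimum at every $x$. Its *out-of-sample value* is $J(\hat\pi^N,\cdot)$.

We reprove the three guarantees of Ramani [15].

**1. Asymptotic convergence.** The main result, [15, Theorems 3 and 4], says that $\tilde J^{N,\epsilon^N}$ and $J(\hat\pi^N,\cdot)$ converge almost surely to $J^*$ when $\epsilon^N\to0$. This is Theorem 2 below. Its proof consists of one elementary lemma and one two-sided inequality.

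**2. Finite-sample upper bound.** With high probability, the robust optimal value dominates the out-of-sample value [15, Theorem 5]. This is Theorem 3.

**3. Convergence rate.** Theorem 4 recovers [15, Theorem 6] from a one-step estimate. The same estimate gives an out-of-distribution bound.

### 1.2 Literature review

Langen [12] studied convergence of optimal values when the model converges. Kara and Yüksel [10] also treated the true cost of policies designed for the approximating models, using value iteration. Keehan and Royset [11] allow unbounded costs and work with epi-convergence under equi-semicontinuity hypotheses. For ambiguity sets of transition kernels, Decore, Obłój and Yüksel [4] show that robust values converge to the nominal value as the sets shrink.

Our ingredients have classical sources. Taking upper and lower limits jointly in the state and the approximation index is the half-relaxed limit method of Barles and Perthame [2] and Barles and Souganidis [3]. Lemma 1 is an instance of Fatou's lemma for weakly converging measures [6, 16], and we prove it directly using the Pasch–Hausdorff Lipschitz envelope. The finite-sample bound is the comparison argument of Yang [17]. The rate uses the familiar Lipschitz and one-step perturbation estimates for Bellman equations; see [9, 13, 18], and [14] for robust problems.

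The closest work is [15], whose convergence proof has four stages:

1. It proves continuity of $J^*$ and of the value iterates by Berge's theorem.
2. It proves convergence of each robust value iterate by induction on the horizon, using the generalized dominated convergence theorem of [12, 16], and then removes the truncation.
3. It shows separately that limits of robust optimal actions are optimal.
4. It runs another induction and truncation for the policy evaluation iterates.

Our contribution is to replace all four stages by one estimate on the fixed-point equations themselves. We use no lemma of [15], and we use only some of the background results that it imports.

### 1.3 Notation and preliminaries

The spaces $\mathbb X,\mathbb A,\mathbb W$ are Borel subsets of complete separable metric spaces, and $\rho$ denotes the metric on each. With $\|f\|_L$ the Lipschitz constant of $f$, the bounded Lipschitz metric is
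$$
\beta(\nu,\nu')=\sup\Big\{\Big|\int f\,d\nu-\int f\,d\nu'\Big| : \|f\|_\infty+\|f\|_L\le1\Big\}.
$$
Almost surely, $\beta(\hat\mu^N,\mu)\to0$ [5, Theorems 11.3.3 and 11.4.1].

A compact-valued map $A(\cdot)$ is *continuous* if the following two properties hold whenever $x_k\to x$ [1, Theorems 17.20 and 17.21].

* Every sequence $a_k\in A(x_k)$ has a subsequence converging to a point of $A(x)$.
* Every $b\in A(x)$ is, along some subsequence, a limit of points $b_k\in A(x_k)$.

## 2 The robust Markov decision model

The set $\mathbb K=\{(x,a):a\in A(x)\}$ is assumed to be Borel and to contain the graph of a Borel map $\mathbb X\to\mathbb A$. The next two assumptions are those of [15] and are in force throughout.

**Assumption 1.** The map $A(\cdot)$ is compact-valued and continuous. The functions $F$ and $c$ are continuous on $\mathbb K\times\mathbb W$, and $c$ is bounded and nonnegative.

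**Assumption 2.** Every ball $\{\nu:d(\nu,\hat\nu)\le\epsilon\}$ is $\sigma$-compact in the weak topology.

For a bounded Borel function $v$ on $\mathbb X$ and $(x,a)\in\mathbb K$, write
$$
H_\nu(x,a,v)=\int_{\mathbb W}\big[c(x,a,z)+\alpha v(F(x,a,z))\big]\,\nu(dz),\qquad Q(x,a)=H_\mu(x,a,J^*).
$$
Like [15], we start from the standard dynamic programming equations for a fixed model. Assumption 2 enters only here.

**Theorem 1** ([8, Chapter 4]; [7, Theorems 4.1 and 4.2]). *Fix $N$, $\epsilon$ and a realization of $\hat\mu^N$. The functions $J^*$, $\tilde J^{N,\epsilon}$ and $J(\pi,\cdot)$, for $\pi\in\Pi$, are Borel with values in $[0,\|c\|_\infty/(1-\alpha)]$. For all $x$,*
$$
J^*(x)=\min_{a\in A(x)}Q(x,a),\qquad J(\pi,x)=H_\mu\big(x,\pi(x),J(\pi,\cdot)\big).\tag{1}
$$
*A robust optimal policy $\hat\pi^N\in\Pi$ exists, and every such policy satisfies*
$$
\tilde J^{N,\epsilon}(x)=\min_{a\in A(x)}\sup_{\nu\in\mathcal P^N(\epsilon)}H_\nu(x,a,\tilde J^{N,\epsilon})
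=\sup_{\nu\in\mathcal P^N(\epsilon)}H_\nu\big(x,\hat\pi^N(x),\tilde J^{N,\epsilon}\big).\tag{2}
$$

## 3 Data-driven performance guarantees

This section states the results. Appendix A contains the complete proofs.

### 3.1 Convergence to the true optimal value

The distance is tied to weak convergence by [15, Assumption 3], which we restate.

**Assumption 3.** For any two sequences of laws, $d(\nu_k,\nu_k')\to0$ implies $\beta(\nu_k,\nu_k')\to0$.

**Theorem 2 (main theorem).** *Let Assumptions 1–3 hold and let $\epsilon^N\to0$. With probability one, for every choice of robust optimal policies $\hat\pi^N$ and every convergent sequence $x_N\to x$ in $\mathbb X$,*
$$
\tilde J^{N,\epsilon^N}(x_N)\to J^*(x)\qquad\text{and}\qquad J(\hat\pi^N,x_N)\to J^*(x).
$$

Constant sequences give Theorems 3 and 4 of [15]. The version with moving states is the stronger claim obtained in their proofs. By bounded convergence, both limits persist after integration against any initial distribution, which gives Corollaries 1 and 2 of [15].

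The idea of the proof is as follows. The usual perturbation argument works in the supremum norm, but our hypotheses give no uniformity over $\mathbb X$. They do ensure that convergent states, actions and disturbances produce convergent next states. So we take the worst limiting error over *all convergent sequences of states*. The error at the next state is then controlled by the same number, and discounting forces that number to vanish.

### 3.2 Probabilistic guarantee for the robust optimal policy

For the rest of this section, fix $N$ and $\epsilon$. Let $\eta$ be such that the event
$$
E=\{d(\mu,\hat\mu^N)\le\epsilon\}
$$
has probability at least $1-\eta$.

**Theorem 3.** *On $E$, and hence with probability at least $1-\eta$, we have $J(\hat\pi^N,x)\le\tilde J^{N,\epsilon}(x)$ for all $x$.*

Taking the radius supplied by the concentration hypothesis [15, Assumption 5] gives [15, Theorem 5].

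### 3.3 Probabilistic convergence rate

**Assumption 4.**

(a) $A(x)=\mathbb A$ for all $x$.

(b) In each of $x$ and $z$ separately, uniformly in the other arguments, $c$ is $L_c$-Lipschitz and $F$ is $L_F$-Lipschitz. Moreover, $\alpha L_F<1$.

(c) There is a nondecreasing $\psi:\mathbb R_+\to\mathbb R_+$ with $\beta(\nu,\nu')\le\psi(d(\nu,\nu'))$ whenever $d(\nu,\nu')<\infty$.

Set
$$
\ell=\frac{L_c}{1-\alpha L_F},\qquad \Delta=\frac1{1-\alpha}\Big(\frac{\|c\|_\infty}{1-\alpha}+\ell\Big).
$$
Since $\ell=L_c+\alpha L_F\ell$, this $\Delta$ equals the constant in [15, Theorem 6].

**Theorem 4.** *Let Assumption 4 hold. On $E$, and hence with probability at least $1-\eta$,*
$$
J(\hat\pi^N,x)-J^*(x)\le\tilde J^{N,\epsilon}(x)-J^*(x)\le2\psi(\epsilon)\Delta\qquad\text{for all }x.
$$

Thus $\hat\pi^N$ is $\delta$-optimal with confidence $1-\gamma$ whenever $2\psi(\epsilon)\Delta\le\delta$ and $\eta\le\gamma$. The sample complexity in [15, Section 3.4] comes from solving these two inequalities.

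### 3.4 Out-of-distribution performance

Suppose the policy is deployed under another disturbance law $\lambda$. Write $J_\lambda$ and $J^*_\lambda$ for the corresponding values.

**Theorem 5.** *Let Assumption 4 hold. On $E$, for all $\lambda$ and $x$,*
$$
J_\lambda(\hat\pi^N,x)-J_\lambda^*(x)\le2\Delta\big(2\psi(\epsilon)+\beta(\lambda,\mu)\big).
$$

Theorem 7 of [15] states this bound with $\Delta/(1-\alpha)$ in place of $2\Delta$. Ours implies it when $\alpha\ge1/2$. That statement cannot hold for every $\alpha$, as Appendix B shows by an example with $\alpha=1/10$.

## 4 Conclusions

Consistency of data-driven RMDPs can be read directly from the Bellman equations once the error is measured along convergent sequences of states. One estimate handles both the robust value and the out-of-sample value. The finite-sample results follow from the same equations in the supremum norm. Boundedness of the cost makes these errors finite, and we have not treated unbounded costs.

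## Appendix A. Proofs for Section 3

### A.1 Proofs for Section 3.1

For a uniformly bounded sequence $v=(v_N)$ of Borel functions on $\mathbb X$, define the finite number
$$
e(v)=\sup\Big\{\limsup_k|v_{N_k}(x_k)-J^*(x)| \;:\; N_k\to\infty,\ x_k\to x\text{ in }\mathbb X\Big\}.
$$

**Lemma 1.** *If $N_k\to\infty$, $(x_k,a_k)\to(x,a)$ in $\mathbb K$, and $\beta(\nu_k,\mu)\to0$, then*
$$
\limsup_k\big|H_{\nu_k}(x_k,a_k,v_{N_k})-Q(x,a)\big|\le\alpha e(v).
$$

*Proof.* Let $g_k$ and $g$ be the integrands defining $H_{\nu_k}(x_k,a_k,v_{N_k})$ and $Q(x,a)$. Let $M$ bound all $|g_k|$, and put
$$
G_m(z)=\sup_{k\ge m,\ y\in\mathbb W}\big[g_k(y)-m\rho(y,z)\big].
$$
This function is $m$-Lipschitz, satisfies $|G_m|\le M$, and dominates $g_k$ for $k\ge m$. Since $\beta(\nu_k,\mu)\to0$,
$$
\limsup_k\int g_k\,d\nu_k\le\int G_m\,d\mu\qquad\text{for every }m.
$$
Fix $z$, and choose $k_m\ge m$ and $y_m$ attaining the supremum $G_m(z)$ to within $1/m$. Then $m\rho(y_m,z)\le2M+1$, so $y_m\to z$. Hence the values of $c$ and $F$ at $(x_{k_m},a_{k_m},y_m)$ converge to their values at $(x,a,z)$. The $G_m$ decrease in $m$, and the definition of $e(v)$ gives
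$$
\lim_mG_m(z)\le\limsup_m g_{k_m}(y_m)\le g(z)+\alpha e(v).
$$
By bounded convergence, $\limsup_k\int g_k\,d\nu_k\le\int g\,d\mu+\alpha e(v)$. The same argument applies to $-g_k$ and $-g$. ∎

**Proof of Theorem 2.** Almost surely, the sets $\mathcal P^N(\epsilon^N)$ are nonempty and $\beta(\hat\mu^N,\mu)\to0$. Fix such a sample path, and write $U_N=\tilde J^{N,\epsilon^N}$ and $V_N=J(\hat\pi^N,\cdot)$. We show that
$$
e(U)\le\alpha e(U),\qquad e(V)\le\alpha e(V)+2\alpha e(U).\tag{3}
$$
These inequalities force $e(U)=e(V)=0$, which proves the theorem.

Let $N_k\to\infty$ and $x_k\to x$. When bounding either of the two limits superior that define $e(U)$ and $e(V)$, we first pass to a subsequence on which it is a limit. Further extraction then does not change it.

Choose $b\in A(x)$ with $Q(x,b)=J^*(x)$. By continuity of $A(\cdot)$, we may assume that
$$
a_k:=\hat\pi^{N_k}(x_k)\to a\in A(x),\qquad A(x_k)\ni b_k\to b.
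$$
Choose $\nu_k\in\mathcal P^{N_k}(\epsilon^{N_k})$ maximizing $H_\nu(x_k,b_k,U_{N_k})$ to within $1/k$. By (2),
$$
H_{\nu_k}(x_k,a_k,U_{N_k})\le U_{N_k}(x_k)\le H_{\nu_k}(x_k,b_k,U_{N_k})+1/k.\tag{4}
$$
Since $d(\nu_k,\hat\mu^{N_k})\le\epsilon^{N_k}\to0$, Assumption 3 and the triangle inequality give $\beta(\nu_k,\mu)\to0$. Applying Lemma 1 to both ends of (4) yields
$$
Q(x,a)-\alpha e(U)\le\liminf_kU_{N_k}(x_k)\le\limsup_kU_{N_k}(x_k)\le J^*(x)+\alpha e(U).
$$
Because $Q(x,a)\ge J^*(x)$, this chain gives both
$$
\limsup_k|U_{N_k}(x_k)-J^*(x)|\le\alpha e(U)\qquad\text{and}\qquad|Q(x,a)-J^*(x)|\le2\alpha e(U).
$$
Finally, $V_{N_k}(x_k)=H_\mu(x_k,a_k,V_{N_k})$ by (1). Lemma 1, with every law equal to $\mu$, therefore gives
$$
\limsup_k|V_{N_k}(x_k)-J^*(x)|\le\alpha e(V)+2\alpha e(U).
$$
Taking suprema over the sequences proves (3). ∎

### A.2 Proof for Section 3.2

From here on, write $U=\tilde J^{N,\epsilon}$, $\pi=\hat\pi^N$ and $\mathcal P=\mathcal P^N(\epsilon)$.

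**Proof of Theorem 3.** Put $V=J(\pi,\cdot)$ and $s=\sup_x(V(x)-U(x))$, which is finite. On $E$ we have $\mu\in\mathcal P$, so (1) and (2) give
$$
V(x)-U(x)\le H_\mu(x,\pi(x),V)-H_\mu(x,\pi(x),U)\le\alpha s.
$$
Thus $s\le\alpha s$, and so $s\le0$. ∎

### A.3 Proofs for Sections 3.3 and 3.4

**Lemma 2.** *Let Assumption 4(a,b) hold. For $\lambda\in\mathcal M(\mathbb W)$, put $r=\sup_{\nu\in\mathcal P}\beta(\nu,\lambda)$. Then*
$$
\|U-J^*_\lambda\|_\infty\le r\Delta\qquad\text{and}\qquad\|U-J_\lambda(\pi,\cdot)\|_\infty\le r\Delta.
$$

*Proof.* The number $s=\sup_{x,y}[U(x)-U(y)-\ell\rho(x,y)]$ is finite. Comparing the integrands in (2) at $x$ and at $y$ gives
$$
U(x)-U(y)\le L_c\rho(x,y)+\alpha\big(\ell L_F\rho(x,y)+s\big)=\ell\rho(x,y)+\alpha s.
$$
Hence $s\le\alpha s$, so $U$ is $\ell$-Lipschitz.

The integrand of $H_\nu(x,a,U)$ is therefore Lipschitz in $z$ with constant $L_c+\alpha\ell L_F=\ell$. It is also bounded by $\|c\|_\infty/(1-\alpha)$. These two constants sum to $(1-\alpha)\Delta$. By the definition of $\beta$, every bounded Borel $v$ satisfies
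$$
\Big|\sup_{\nu\in\mathcal P}H_\nu(x,a,U)-H_\lambda(x,a,v)\Big|\le(1-\alpha)r\Delta+\alpha\|U-v\|_\infty.
$$
For $v=J_\lambda^*$, minimize both terms on the left over $a$. For $v=J_\lambda(\pi,\cdot)$, take $a=\pi(x)$. In either case, (2) and the version of (1) for $\lambda$ give
$$
\|U-v\|_\infty\le(1-\alpha)r\Delta+\alpha\|U-v\|_\infty,
$$
which is the claim. ∎

**Proof of Theorems 4 and 5.** On $E$, every $\nu\in\mathcal P$ satisfies
$$
\beta(\nu,\mu)\le\beta(\nu,\hat\mu^N)+\beta(\mu,\hat\mu^N)\le2\psi(\epsilon).
$$
Thus $r\le2\psi(\epsilon)+\beta(\lambda,\mu)$ in Lemma 2. Its first bound with $\lambda=\mu$, together with Theorem 3, gives Theorem 4. Adding its two bounds gives Theorem 5. ∎

## Appendix B. The out-of-distribution constant

Take a single state, $\mathbb A=\mathbb W=\{0,1/10\}$, $c(x,a,z)=|a-z|$ and $\alpha=1/10$. Then $L_c=1$, $L_F=0$ and $\Delta=100/81$. Use the Wasserstein distance $d(\nu,\nu')=|\nu(\{0\})-\nu'(\{0\})|/10$, for which $\psi(t)=t$ is admissible. Let $\mu(\{0\})=3/5$, $\lambda=\delta_{1/10}$ and $\epsilon=1/1000$.

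On $E$, every $\nu\in\mathcal P^N(\epsilon)$ has $\nu(\{0\})\ge0.58$, so the robust optimal action is $0$. Its excess cost under $\lambda$ is $1/9$. However, $\beta(\lambda,\mu)\le d(\lambda,\mu)=0.06$, so
$$
\big(2\psi(\epsilon)+\beta(\lambda,\mu)\big)\frac{\Delta}{1-\alpha}\le\frac{62}{729}<\frac19.
$$
The bound in [15, Theorem 7] thus fails on all of $E$, whose probability tends to one as $N\to\infty$. This does not affect the three guarantees listed in Section 1.1.
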